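\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{Optimal testing for the uniformity of a random geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random geometric graph joins two of $n$ independent points of the $m$-dimensional torus when their distance is at most $r_n$. We test whether the points are uniformly distributed, given only the adjacency matrix and with $r_n\to0$ unknown. Yuan (2025) found a statistic that is asymptotically standard normal under the null hypothesis when $nr_n^m\to\infty$. We construct a statistic with the same limit, and a Berry--Esseen bound, under the weaker condition $n^3r_n^{2m}\to\infty$. This condition is necessary and sufficient for a consistent test to exist. We also find minimax $L^2$ separation rates over $s$-H\"older densities. For $m\ge2$ the rate is $r_n^s+n^{-2s/(4s+m)}$ when the average degree stays above the percolation threshold, and $r_n^s+(n^3r_n^{2m})^{-1/4}$ when it stays below half of that threshold. Our test attains both rates in polynomial time, whereas the earlier test can miss the optimal rate by a power of $n$.
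\end{abstract}

\section{Introduction}

Many networks are shaped by a hidden geometry, in which nearby nodes tend to be linked. The random geometric graph (RGG) is the basic model of this effect \cite{P03}. Its $n$ nodes receive independent positions from a distribution on an $m$-dimensional space, and nodes within distance $r_n$ are joined. Much of the theory takes this distribution to be uniform, although nonuniform positions can describe data better \cite{PBGKL23}. One would therefore like to check uniformity from the graph itself.

Two tests are closest to our work. Ebner, Nestmann and Schulte \cite{ENS20} use edge counts and edge lengths in a Euclidean window. They show that their tests detect local alternatives at the scale $(n^2r_n^m)^{-1/4}$, but their statistics require the value of $r_n$. Yuan \cite{Y25} works on the torus and uses only the adjacency matrix. His main theorem states that a function of short path and cycle counts is asymptotically standard normal under the null hypothesis if $r_n\to0$ and $nr_n^m\to\infty$. Under the same conditions his test is consistent against fixed continuous densities.

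It remains to ask how sparse the graph may be, and how small a departure from uniformity it can reveal. We propose a test that also uses only the adjacency matrix, and prove the following.
\begin{enumerate}
\item Its null distribution is asymptotically standard normal, with an explicit error rate, if $r_n\to0$ and $n^3r_n^{2m}\to\infty$. The average degree may thus be bounded, or tend to zero almost as fast as $n^{-1/2}$. The test is consistent throughout this range. If $n^3r_n^{2m}$ is bounded, no test is consistent against all smooth densities.
\item For $m\ge2$ and average degree above the percolation threshold, it detects $s$-H\"older densities at $L^2$ distance of order $r_n^s+n^{-2s/(4s+m)}$ from the uniform one, and this is optimal. The second term is the classical rate for \emph{observed} positions \cite{I87,APS18}.
\item For average degree below half of the percolation threshold, the optimal rate is $r_n^s+(n^3r_n^{2m})^{-1/4}$, and the test attains it.
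\end{enumerate}
We also prove that the test of \cite{Y25} is asymptotically powerless against a smooth alternative below the scale $(n^2r_n^m)^{-1/4}$. For $m=s=2$ and average degree $\log n$, this scale is $(n\log n)^{-1/4}$, while our rate is $n^{-2/5}$.

The idea is that the neighborhoods of any two nodes are balls of exactly the same volume. Equal numbers of nodes therefore define bins of equal null mass, even though neither the positions nor the radius are known. Several ingredients come from earlier work. Chi-square tests with a growing number of bins were shown to be rate optimal in \cite{I87,APS18}. We split and studentize the statistic in the manner of Kim and Ramdas \cite{KR24}. That graph distance reflects latent distance is known from \cite{YCG11,ACPV21,DGM26}. One of our lower bounds uses a cluster exchange that goes back to the hard-sphere algorithm of Dress and Krauth \cite{DK95}.

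Section 2 sets out the model and the hypotheses. Section 3 describes the test and states the results. All proofs are in Section 4.

\medskip
\noindent{\bf Notation:} The dimension $m$ is fixed. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\Rightarrow$ for convergence in distribution. Unmarked norms of vectors and matrices are Euclidean and operator norms. Total variation distance is $\TV$, and $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is the squared Hellinger distance. Recall that $\TV^2\le H^2\le\log(1+\chi^2)$ and that $H^2$ is subadditive over product measures.

\section{Model and hypotheses}

Let $\T=\mathbb R^m/\mathbb Z^m$, identified with $[0,1)^m$. Let $d$ be the distance on $\T$ induced by the maximum norm, and $B(x,t)$ the closed ball. The model is that of \cite{Y25}.

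\begin{Definition}
Let $r=r_n\in(0,1/2)$, and let $X_1,\dots,X_n$ be independent with density $f$ on $\T$. The RGG has adjacency matrix $A_{ij}=\mathbf 1\{d(X_i,X_j)\le r\}$ for $i\ne j$, with $A_{ii}=0$. The law of $A$ is denoted by $P_{f,r}$.
\end{Definition}

We observe $A$, do not know $r$, and test
\[
H_0:f=1\qquad\text{against}\qquad H_1:f\neq1 .
\]
Put $p=(2r)^m$ and $\lambda=np$. Under $H_0$, $p$ is the edge probability and $\lambda-p$ is the expected degree. Now take a Poisson process of intensity $2^{-m}\lambda$ in $\mathbb R^m$, and join points at distance at most one in the maximum norm. The percolation threshold $\lambda_c$ is the infimum of those $\lambda$ for which this graph has an infinite component. It is positive and finite for $m\ge2$, and infinite for $m=1$ \cite{P03}.

To measure power, fix $s,R>0$ and let $s_0=\lceil s\rceil-1$. Let $\HH(\eps)$ be the set of densities on $\T$ such that $\|f-1\|_2\ge\eps$, all derivatives of $f-1$ of orders $0,\dots,s_0$ are bounded by $R$, and those of order $s_0$ are $(s-s_0)$-H\"older with constant $R$. A test \emph{attains the rate} $\rho_n$ if for every $\beta>0$ there is $C_*$ such that, for all large $n$, its power is at least $1-\beta$ at every $f\in\HH(C_*\rho_n)$.

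\section{The proposed uniformity test}

The test has two parameters: a fixed fraction $\gamma\in(0,1/3]$ and a target number of bins $k=k_n\in\{1,\dots,n\}$. Let $M=\lfloor\gamma n\rfloor$ and $n_1=n-2M$. Split the nodes into $V_1=\{1,\dots,n_1\}$ and two further fixed sets $V_2,V_3$ of size $M$. Let $G_1$ be the graph induced on $V_1$.

Go through $V_1$ in order, and call a node a \emph{probe} if it is adjacent to no earlier probe. The set $I$ of probes is a maximal independent set of $G_1$. Put
\begin{equation}\label{LK}
L=\max\{1,\lfloor |I|/k\rfloor\},\qquad K=\lfloor |I|/L\rfloor .
\end{equation}
The \emph{radius} of a set of probes is the least $\ell\le\infty$ such that the set lies within graph distance $\ell$ of some node in $G_1$. Choose disjoint \emph{cells} $I_1,\dots,I_K$ in succession, each time taking $L$ unused probes with the smallest possible radius. Ties are broken by a fixed rule depending only on $G_1$. The cells can be found in polynomial time by breadth-first search from each node. For $k=n$ they are single probes.

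For $j\notin V_1$ define $Y_j\in\mathbb Z^K$ by $Y_{ja}=\sum_{i\in I_a}A_{ij}$. Also define
\[
f_r(x)=\frac1p\int_{B(x,r)}f,\qquad \theta_a=\frac1L\sum_{i\in I_a}f_r(X_i).
\]

\begin{Proposition}\label{bins}
Given $(X_i)_{i\in V_1}$, the vectors $Y_j$, $j\notin V_1$, are independent and identically distributed, $\sum_aY_{ja}\le2^m$, and $Y_{ja}$ has mean $Lp\,\theta_a$. Under $H_0$, $\theta_a=1$ for every $a$.
\end{Proposition}

Thus the projection $\Pi=\mathrm{Id}-K^{-1}\mathbf 1\mathbf 1^T$ centers $Y_j$ exactly under $H_0$, whatever $r$ is. Our statistic is
\begin{equation}\label{stat}
Z_n=\frac{\sum_{j\in V_3}\xi_j}{\big(\sum_{j\in V_3}\xi_j^2\big)^{1/2}},\qquad
\xi_j=\langle W,Y_j\rangle,\qquad W=\Pi\sum_{i\in V_2}Y_i,
\end{equation}
with $0/0=0$.

\begin{Theorem}\label{null}
There is $C=C(m,\gamma)$ such that under $H_0$, for all $n$, $r$ and $k$,
\[
\sup_x|\PP(Z_n\le x)-\Phi(x)|\le C\left(\frac1k+p+\frac1{\sqrt n}+\frac1{\sqrt{n^3p^2}}\right).
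\]
In particular, $Z_n\Rightarrow N(0,1)$ if $k\to\infty$, $r\to0$ and $n^3r^{2m}\to\infty$.
\end{Theorem}

Under these conditions, the test in Table \ref{alg} has asymptotic level $\alpha$.

\begin{table}[h]
\centering
\begin{tabular}{l}
\hline
\emph{Input:} the matrix $A$, the parameters $\gamma,k$, and a level $\alpha\in(0,1/2)$.\\
1. Find the probes of $G_1$ and group them into $K$ cells of size $L$.\\
2. Compute $Z_n$ from (\ref{stat}).\\
3. Reject $H_0$ if $Z_n>z_\alpha$.\\
\hline
\end{tabular}
\caption{The binned uniformity test.}\label{alg}
\end{table}

We turn to power. Grouping probes is useful when the graph is well enough connected to show which probes are close. The condition we need is
\begin{equation}\tag{S}\label{S}
m\ge2\ \text{ and }\ \liminf_n\,(1-2\gamma)\lambda>\lambda_c,\qquad\text{or}\qquad m=1\ \text{ and }\ \lambda/\log n\to\infty .
\end{equation}
For $m\ge2$ and $\liminf\lambda>\lambda_c$, it holds for all small $\gamma$.

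\begin{Theorem}\label{power}
Suppose $r\to0$ and $n^3p^2\to\infty$.
\begin{enumerate}
\item[(a)] With $k=n$, the test attains the rate $r^s+(n^2p)^{-1/4}+(n^3p^2)^{-1/4}$. If $\lambda$ is bounded, this is of order $r^s+(n^3p^2)^{-1/4}$.
\item[(b)] Under {\rm(\ref{S})}, with $k=\min\{n,\lceil n^{2m/(4s+m)}\rceil\}$, it attains the rate $r^s+n^{-2s/(4s+m)}$.
\item[(c)] In both cases its power tends to one against every fixed density $f\ne1$ that is continuous on $[0,1]^m$.
\end{enumerate}
\end{Theorem}

The next theorem gives matching lower bounds. We write $P_{f,r}\psi$ for the rejection probability of a test $\psi$.

\begin{Theorem}\label{lower}
Suppose $r\to0$, and let $\delta>0$.
\begin{enumerate}
\item[(a)] Let $\rho_n=r^s+n^{-2s/(4s+m)}$. There are $c_*>0$ and radii $r',r''=(1+o(1))r$ such that, for all large $n$, every test $\psi$ satisfies
\[
\inf_{f\in\HH(c_*\rho_n)}P_{f,r''}\psi\le P_{1,r'}\psi+\delta .
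\]
\item[(b)] If $\limsup\lambda<\lambda_c/2$ and $n^3p^2\to\infty$, the same holds with $\rho_n=r^s+(n^3p^2)^{-1/4}$.
\item[(c)] If $n^3p^2$ is bounded, there are a fixed smooth density $f\neq1$ and radii $r'\in[r,(1+\delta)r]$ such that $\TV(P_{f,r},P_{1,r'})\le\delta$ for all large $n$.
\end{enumerate}
\end{Theorem}

Our test does not use $r$, and the conditions and rates above are unaffected by replacing $r$ with $(1+o(1))r$. The test is therefore minimax rate optimal for the problem with unknown radius, both under (\ref{S}) and under the conditions of Theorem \ref{lower}(b). For $m\ge2$, $s>m/4$ and constant $\lambda$, the optimal rate is $n^{-1/4}$ if $\lambda<\lambda_c/2$ and the smaller $n^{-2s/(4s+m)}$ if $\lambda>\lambda_c$. By Theorem \ref{lower}(c), the condition $n^3r^{2m}\to\infty$ cannot be weakened for any test that is both valid and consistent.

We do not determine the optimal rate for $\lambda\in[\lambda_c/2,\lambda_c]$ when $m\ge2$, or for $\lambda\to\infty$ with $\lambda=O(\log n)$ when $m=1$. The test with $k=n$ remains valid and consistent there. The term $r^s$ is a worst case over nearby radii, and is not claimed for each individual radius. Our comparisons concern rates, not constants or small samples.

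\subsection{An example}

Let $\phi(x)=\cos(2\pi x_1)$ and $f_\eps=1+\eps\phi$, where $0<\eps\le1/2$. This density is the source of the lower bounds for sparse graphs.

\begin{Proposition}\label{cosine}
Fix $\lambda_1<\lambda_c/2$. There are $C,n_0$, depending only on $m$ and $\lambda_1$, such that if $n\ge n_0$ and $\lambda\le\lambda_1$, then for some $r'\in[r,(1+\eps^2)r]$,
\[
\TV(P_{f_\eps,r},P_{1,r'})\le C\big(\eps+\eps^2\sqrt{n^3p^2}\big).
\]
\end{Proposition}

It also separates our test from the earlier one. Let $N_1,N_2,N_3$ and $N_\circ$ count the ordered tuples of distinct nodes that trace a path with one, two or three edges, or a 6-cycle. The statistic of \cite{Y25} can be written as
\[
T_n^*=\frac{n-1}{n}\cdot\frac{N_3N_1-N_2^2}{N_1\sqrt{2N_\circ}},
\]
and Theorem 3.2 there gives $T_n^*\Rightarrow N(0,1)$ under $H_0$ when $r\to0$ and $\lambda\to\infty$.

\begin{Proposition}\label{yuan}
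If $r\to0$, $\lambda\to\infty$ and $\eps=o((n^2p)^{-1/4})$, then $T_n^*\Rightarrow N(0,1)$ under $P_{f_\eps,r}$.
\end{Proposition}

For instance, let $m=s=2$, $\lambda=\log n$ and $\eps=n^{-1/3}$. The power of the test based on $T_n^*$ tends to $\alpha$, while that of the test in Theorem \ref{power}(b) tends to one.

\section{Proofs}

Write $\PP_1,\E_1,\Var_1$ for conditioning on $(X_i)_{i\in V_1}$, and put
\[
\omega=2^m,\quad q=Lp,\quad \mu=Mq,\quad \kappa=\min\{k,1/p\},\quad \bar\lambda=\min\{\lambda,1\}.
\]
We may assume $n\ge1/\gamma$, so that $M\asymp n$. Note that $n_1\ge n/3$.

\subsection{Proof of Proposition \ref{bins} and two consequences}

A ball of radius $r$ is a union of $\omega$ cubes of side $r$, and each cube contains at most one probe. Hence $\sum_aY_{ja}\le\omega$. The other claims hold because the cells depend only on $(X_i)_{i\in V_1}$, and $\E_1A_{ij}=pf_r(X_i)$ for $i\in V_1$, $j\notin V_1$. \qed

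\medskip
Integrating the bound on the number of probes in $B(x,r)$ over $x$ gives $|I|\le\omega/p=r^{-m}$. Suppose now that $f\le\bar f$, and let $\nu=\min\{n,1/p\}$. While there are fewer than $1/(2p\bar f)$ probes, the next node becomes a probe with conditional probability at least $1/2$. By Hoeffding's inequality, the event $\Omega=\{|I|\ge\nu/(12\bar f)\}$ has probability at least $1-e^{-n_1/8}$. By (\ref{LK}), $K$ lies between $\min\{|I|,k\}$ and twice that number, and $|I|/2\le KL\le|I|$. Since $\nu p=\bar\lambda$,
\begin{equation}\label{sizes}
K\asymp\kappa,\qquad \mu\asymp n\bar\lambda/\kappa\qquad\text{on }\Omega .
\end{equation}
Next, let $\Lambda=\E_1Y_jY_j^T$. The Cauchy--Schwarz inequality gives $\langle x,Y_j\rangle^2\le\omega\sum_ax_a^2Y_{ja}$, so
\begin{equation}\label{op}
\|\Lambda\|\le\omega\bar fq .
\end{equation}

\subsection{Proof of Theorem \ref{null}}

Take $\bar f=1$ and work under $\PP_1$ on $\Omega$. The theorem is trivial for bounded $\kappa$, so by (\ref{sizes}) we may assume $K\ge2\omega$. The vectors $\tilde Y_j=\Pi Y_j$ are centered, have norm at most $\omega$, and have covariance $\Sigma=\Pi\Lambda\Pi$. Since $Y_{ja}$ is an integer, $\Lambda_{aa}\ge q$. Together with (\ref{op}), this gives
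\[
\|\Sigma\|\le\omega q,\qquad \tr\Sigma\ge(K-\omega)q,\qquad \tr\Sigma^2\ge\frac{(\tr\Sigma)^2}{K}\ge\frac{Kq^2}4 .
\]
Given also the positions in $V_2$, the $\xi_j$ are independent and identically distributed, with mean zero and variance
\[
\sigma^2=W^T\Sigma W=\sum_{i,i'\in V_2}\tilde Y_i^T\Sigma\tilde Y_{i'} .
\]
We have $\E_1\sigma^2=M\tr\Sigma^2\ge K\mu q/4$. The diagonal and off-diagonal parts of the sum are uncorrelated, and $0\le\tilde Y_i^T\Sigma\tilde Y_i\le\omega^3q$. Hence
\[
\Var_1(\sigma^2)\le M\E_1(\tilde Y_i^T\Sigma\tilde Y_i)^2+2M^2\tr\Sigma^4
\le(M\omega^3q+2M^2\omega^2q^2)\tr\Sigma^2 ,
\]
and Chebyshev's inequality yields
\begin{equation}\label{smallvar}
\PP_1(\sigma^2<K\mu q/8)\le C\left(\frac1{K\mu}+\frac1K\right).
\end{equation}

By H\"older's inequality, $|\xi_j|^3\le\omega^2\sum_a|W_a|^3Y_{ja}$. Moreover $W=\Pi\sum_{i\in V_2}(Y_i-q\mathbf 1)$, and $\Pi$ has norm at most $2$ on $\ell^3$. Rosenthal's inequality in each coordinate therefore gives
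\begin{equation}\label{third}
\E_1|\xi_j|^3\le\omega^2q\sum_a\E_1|W_a|^3\le CqK(\mu^{3/2}+\mu).
\end{equation}

We use the Berry--Esseen theorem for self-normalized sums \cite{BG96,S05}. For $M$ independent copies of a centered variable $\xi$ with variance $\sigma^2>0$, it bounds the Kolmogorov distance between the self-normalized sum and $N(0,1)$ by an absolute constant times $\E|\xi|^3/(\sigma^3\sqrt M)$. Apply it conditionally on the positions in $V_1\cup V_2$ when $\sigma^2\ge K\mu q/8$, and then average over $V_2$. By (\ref{smallvar}) and (\ref{third}),
\[
\sup_x|\PP_1(Z_n\le x)-\Phi(x)|\le C\left(\frac1K+\frac1{\sqrt{K\mu}}+\frac1{\sqrt{K\mu^2}}\right).
\]
By (\ref{sizes}) and $\kappa\le n$, both $K\mu$ and $K\mu^2$ are at least $cn\bar\lambda^2=c\min\{n,n^3p^2\}$. Also $1/K\le C(1/k+p)$. Taking expectations and adding $\PP(\Omega^c)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{power}}

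We first show that most points of $\T$ have a cell of small diameter nearby. The following lemma is a standard consequence of renormalization; see \cite{YCG11} for finer results in the Euclidean norm.

\begin{Lemma}\label{growth}
Let $m\ge2$ and $\lambda_1>\lambda_c$, and consider the graph of Section 2 on a Poisson process of intensity $2^{-m}\lambda_1$. For every $\delta>0$ there is $b_0$ such that, for each $t\ge1$, the following holds with probability at least $1-\delta$. Some point $v$ of the process with $\|v\|_\infty\le b_0t$ has, within graph distance $b_0t$, at least $t^m$ points that are pairwise more than $2$ apart.
\end{Lemma}

\begin{proof}
Let $w>4$. Call $z\in\mathbb Z^m$ good if the graph induced in $wz+[-w,w]^m$ has a component $\Gamma_z$ that comes within distance one of every face, and no other component has spatial diameter greater than $w/2$. By \cite[Proposition 10.13]{P03}, the probability of this event tends to one as $w\to\infty$.

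If $z,z'$ are good lattice neighbors, then $\Gamma_z$ contains a path of diameter at least $w-2$ in the overlap of their boxes. Thus $\Gamma_z$ meets $\Gamma_{z'}$. The graph diameter of $\Gamma_z$ is bounded in terms of $w$ and $m$, because alternate points of a shortest path are pairwise more than one apart.

Declare a lattice edge open if both its ends are good. The range of dependence does not grow with $w$. By \cite{LSS97}, for large $w$ the open edges dominate a supercritical Bernoulli bond percolation. For the latter, \cite[Theorem 1.1]{AP96} gives $C_0$ such that the probability that $0$ and $z$ are connected, but by no path of length at most $C_0\|z\|_1$, decays exponentially in $\|z\|_1$. The infinite cluster has positive density by the ergodic theorem. By the Borel--Cantelli lemma, almost surely each of its sites has at least $c\ell^m$ sites within cluster distance $\ell$, for all large $\ell$.

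Choose a point of $\Gamma_z$ for each site $z$ of the infinite cluster. Each chosen point is within distance $2$ of the choices for only boundedly many other sites. Hence there is an almost surely finite random $b_0$ for which the conclusion holds for all $t\ge1$. A $(1-\delta)$-quantile of this variable proves the lemma.
\end{proof}

Put $h=\kappa^{-1/m}$. In both parts (a) and (b), $h\to0$, $h\ge2r$ and $nh^m\ge1$. Say that $x$ is \emph{$b$-covered} if some cell $I_a$ has $B(X_i,r)\subset B(x,bh)$ for all $i\in I_a$.

\begin{Lemma}\label{cover}
In the setting of part (a) or (b), there is $\eta\in(0,1/2)$ with the following property. For all $\delta>0$ and $t_0\in(0,1/4)$ there are $b,n_0$ such that, if $n\ge n_0$ and $f\ge1-\eta$ on $B(x,t_0)$, then $x$ is $b$-covered with probability at least $1-\delta$.
\end{Lemma}

\begin{proof}
In part (a), every probe is a cell. The ball $B(x,b_0h)$ contains a node of $V_1$ except with probability $\exp(-(2b_0)^m/6)$. That node is within distance $r$ of a probe, so $b=b_0+1$ works for large $b_0$.

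In part (b), put $t=h/r\ge2$. We claim that for some $b_0$, with probability at least $1-\delta$, a node $v\in V_1$ in $B(x,b_0h)$ has within $G_1$-distance $b_0t$ at least $t^m$ nodes that are pairwise more than $2r$ apart.

For $m\ge2$, choose $\eta$ and $\lambda_1>\lambda_c$ with $(1-\eta)^2n_1p\ge\lambda_1$ for large $n$. With probability $1-o(1)$, the points of $V_1$ can be coupled to contain a Poisson process of intensity $(1-\eta)n_1f$. Thin this process to the constant intensity $\lambda_1/p$ on $B(x,t_0)$, and rescale by $1/r$. The event in Lemma \ref{growth} is preserved by adding points, and involves only points of $B(x,2b_0h)$. That lemma, with $\delta/2$, proves the claim.

For $m=1$, take $\eta=1/4$ and place consecutive intervals of length $r/2$ in $[x,x+t_0]$, starting at $x$. All of them contain a node of $V_1$, except with probability at most $(2/r)e^{-n_1r/4}=o(1)$. Taking a node from every sixth interval proves the claim with $b_0=6$.

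Each of the separated nodes is a probe or is adjacent to one, and these probes are distinct. Also $L\le\max\{1,r^{-m}/k\}\le t^m$. So the graph ball of radius $\ell=\lfloor b_0t\rfloor+1$ about $v$ contains at least $L$ probes. While none of them has been used, the construction continues and chooses cells of radius at most $\ell$. The first cell to use one of them therefore lies within graph distance $3\ell$ of $v$. Since $b_0h+3\ell r+r\le(4b_0+2)h$, we may take $b=4b_0+2$.
\end{proof}

We now prove the theorem. Let $\Delta=\|\Pi\theta\|^2$, and fix a small $\delta>0$. All densities under consideration are bounded by a fixed $\bar f$.

\medskip\noindent\emph{Step 1: reduction to a bound on $\Delta$.}
The numerator of $Z_n$ is $\langle W,W'\rangle$, where $W'=\Pi\sum_{j\in V_3}Y_j$. Under $\PP_1$, the vectors $W,W'$ are independent with mean $\mu\Pi\theta$. By (\ref{op}), their covariance has norm at most $C\mu$. The numerator thus has mean $\mu^2\Delta$, and
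\[
\Var_1\langle W,W'\rangle+\E_1\sum_{j\in V_3}\xi_j^2\le C(\mu^3\Delta+K\mu^2).
\]
The test rejects if the numerator exceeds $\mu^2\Delta/2$ and $z_\alpha^2\sum_j\xi_j^2\le\mu^4\Delta^2/4$. By the Chebyshev and Markov inequalities and (\ref{sizes}), on $\Omega$,
\begin{equation}\label{typeII}
\PP_1(Z_n\le z_\alpha)\le C(\tau^{-1}+\tau^{-2}),\qquad
\tau=\frac{\mu\Delta}{\sqrt K}\asymp\frac{n\bar\lambda}{\sqrt\kappa}\cdot\frac\Delta\kappa .
\end{equation}

\medskip\noindent\emph{Step 2: the cells retain the variation of $f$.}
Define
\[
\mathcal V(D)=\iint_{D\times D}(f(x)-f(y))^2\,dx\,dy,\qquad
o_t(x)=\sup_{y\in B(x,t)}|f(y)-f(x)| .
\]
Suppose $f\ge1-\eta$ on the $t_0$-neighborhood of $D$. Take $b$ from Lemma \ref{cover}, and let $D'$ be the set of $b$-covered points of $D$. Then $\E[\mathcal V(D)-\mathcal V(D')]\le2\delta\mathcal V(D)$, so $\mathcal V(D')\ge\mathcal V(D)/2$ with probability at least $1-4\delta$.

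Assign each $x\in D'$ to the first cell $a(x)$ that covers it. Then $|f(x)-\theta_{a(x)}|\le o_{bh}(x)$, and the set assigned to one cell has volume at most $(2b)^m/\kappa$. Since $\sum_{a,a'}(\theta_a-\theta_{a'})^2=2K\Delta$,
\[
\mathcal V(D')\le6\int_Do_{bh}^2+6(2b)^{2m}\kappa^{-2}K\Delta .
\]
As $K\le C\kappa$, with probability at least $1-4\delta$ we have
\begin{equation}\label{signal}
\Delta\ge c\kappa\Big(\mathcal V(D)-12\int_Do_{bh}^2\Big).
\end{equation}

\medskip\noindent\emph{Step 3: fixed alternatives.}
A continuous density $f\ne1$ takes two different values greater than one at interior points of the cube. Let $D$ consist of two small balls about these points. Then $\mathcal V(D)>0$, and $o_{bh}\to0$ uniformly on $D$. By (\ref{signal}), $\tau\ge c\sqrt n\,\bar\lambda\to\infty$ with probability at least $1-4\delta-o(1)$. Since $\delta$ is arbitrary, part (c) follows.

\medskip\noindent\emph{Step 4: H\"older alternatives.}
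Let $\rho_n$ be the rate in (a) or (b), let $f\in\HH(C_*\rho_n)$ with $C_*\ge1$, and put $\eps=\|f-1\|_2$. The constants below do not depend on $f$ or $C_*$. Take $D=\{f\ge1-\eta/2\}$. The class is equicontinuous, so Step 2 applies with a fixed $t_0$. We claim that, for some $c_0>0$ and all $t>0$,
\begin{equation}\label{holder}
\mathcal V(D)\ge c_0\eps^2,\qquad \int_\T o_t^2\le\frac{c_0\eps^2}{24}+Ct^{2s}.
\end{equation}

If $D=\T$, then $\mathcal V(D)=2\eps^2$. Otherwise $f$ takes both values $1$ and $1-\eta/4$. By equicontinuity, $D$ then contains two balls of fixed radius on which the values of $f$ differ by at least $\eta/8$. So $\mathcal V(D)\ge c\ge c\eps^2/R^2$.

The second inequality is immediate for $s\le1$. For $s>1$, regard $g=f-1$ as a periodic function on $\mathbb R^m$, and fix $a\ge1$. On the cube $x+[-at,at]^m$, $g$ differs from its Taylor polynomial of degree $s_0$ at $x$ by at most $C(at)^s$. By equivalence of norms on polynomials of bounded degree, the gradient of this polynomial on the cube is at most $C/(at)$ times its root mean square there. Hence
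\[
o_t(x)^2\le C(at)^{2s}+\frac{C}{a^2(2at)^m}\int_{x+[-at,at]^m}g^2 .
\]
Integrating over $x$ and choosing $a$ large proves (\ref{holder}).

By (\ref{signal}) and (\ref{holder}), if $\eps\ge Ch^s$, then with probability at least $1-4\delta$,
\begin{equation}\label{goal}
\Delta\ge c\kappa\eps^2 .
\end{equation}
In part (b), $h\le C(r+n^{-2/(4s+m)})$. In part (a) with $\lambda>1$, $h=2r$. In both cases the condition $\eps\ge Ch^s$ holds for large $C_*$.

\medskip\noindent\emph{Step 5: part (a) with $\lambda\le1$.}
Here $\kappa=n$ and $h$ may be much larger than $r$, so we prove (\ref{goal}) directly. Let $J=\lfloor\delta n\rfloor$ with $\delta\le1/6$, and put $\chi_t=(f_r(X_{2t-1})-f_r(X_{2t}))^2$ for $t\le J$. Since $f\ge1/2$ on $D$, (\ref{holder}) gives, for large $C_*$,
\[
\bar\chi:=\E\chi_1\ge\frac1{12}\Big(\mathcal V(D)-6\int_\T o_r^2\Big)\ge c\eps^2\ge cn^{-1/2}.
\]
The $\chi_t$ are independent and bounded, so $\PP(\sum_t\chi_t<J\bar\chi/2)\le C/(J\bar\chi)\to0$.

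Call $t$ bad if one of the nodes $2t-1,2t$ has a neighbor in $\{1,\dots,2J\}$. Given their positions, a neighbor outside the pair exists with probability at most $4Jp\bar f$. For an edge inside the pair, we have $\E[\chi_tA_{2t-1,2t}]\le4p\bar f\Var f_r(X_1)=2p\bar f\bar\chi$. As $Jp\le\delta$, it follows that $\E[\chi_t;\,t\text{ bad}]\le6\bar f\delta\bar\chi$. The bad terms therefore sum to at most $J\bar\chi/4$ with probability at least $1-24\bar f\delta$. All nodes in the other pairs are probes, and each is a cell. Hence $\Delta\ge J\bar\chi/8$ with probability at least $1-24\bar f\delta-o(1)$, which gives (\ref{goal}).

\medskip\noindent\emph{Step 6: conclusion.}
In part (a), $\sqrt\kappa/(n\bar\lambda)=\max\{(n^2p)^{-1/2},(n^3p^2)^{-1/2}\}$. In part (b), $\sqrt\kappa/(n\bar\lambda)\le Cn^{-4s/(4s+m)}$. So (\ref{goal}) implies $\tau\ge cC_*^2$ on $\Omega$. Choose first $\delta$ small and then $C_*$ large, and apply (\ref{typeII}). \qed

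\subsection{Proof of Theorem \ref{lower}}

We give one construction for each term in the rates. For each $n$, use the construction that corresponds to the larger term of $\rho_n$.

\emph{The term $r^s$.} Let $\ell=\lceil1/r\rceil$, $r'=r''=1/\ell$ and $f(x)=1+\eps\cos(2\pi\ell x_1)$, where $\eps=c\ell^{-s}$. For small $c$, $f\in\HH(\eps/\sqrt2)$. The map
\[
\Psi(t)=t+\frac{\eps\sin(2\pi\ell t)}{2\pi\ell}
\]
is strictly increasing and satisfies $\Psi(t+r')=\Psi(t)+r'$. So it defines a map of the circle under which two points are within distance $r'$ if and only if their images are. Applied to the first coordinate, it preserves $A$ and sends the density $f$ to the uniform density. Thus $P_{f,r'}=P_{1,r'}$.

\emph{The term $n^{-2s/(4s+m)}$.} This is Ingster's construction \cite{I87}, with $r'=r''=r$. Take a smooth $\varphi$ with compact support in $(0,1)^m$, $\int\varphi=0$ and $\int\varphi^2=1$. Let $\ell=\lceil n^{2/(4s+m)}\rceil$ and $\eps=c\ell^{-s}$. For small $c$ and any signs $\sigma_z$, $z\in\{0,\dots,\ell-1\}^m$, the density $1+\eps\sum_z\sigma_z\varphi(\ell x-z)$ lies in $\HH(\eps)$. Choose the signs uniformly at random, and let $\sigma'$ be an independent copy. The resulting law of $(X_1,\dots,X_n)$ satisfies, relative to the null law,
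\[
1+\chi^2=\E\Big(1+\eps^2\ell^{-m}\sum_z\sigma_z\sigma_z'\Big)^n\le\exp(n^2\eps^4\ell^{-m}/2)\le e^{c^4/2}.
\]
For small $c$ the total variation distance is at most $\delta$, and passing to $A$ cannot increase it.

\emph{The term $(n^3p^2)^{-1/4}$, and part (c).} Apply Proposition \ref{cosine}. For (b) take $r''=r$ and $\eps=c(n^3p^2)^{-1/4}\to0$ with $c$ small; then $f_\eps\in\HH(\eps/\sqrt2)$ for large $n$. For (c), note that $\lambda\to0$, and take a small fixed $\eps$. \qed

\subsection{Proof of Proposition \ref{cosine}}

Let $u=(1/2,0,\dots,0)$, so that $\phi(x+u)=-\phi(x)$. Let $\T'$ be the torus obtained from $\T$ by identifying $x$ with $x+u$.

\medskip\noindent\emph{Step 1: exchanging a cluster.}
Let $Q_1,\dots,Q_j$ be laws on $\T$ invariant under translation by $u$. Consider a statistic of $j$ points that is unchanged when all of them are translated by $u$. Compare its laws under $\bigotimes_i(1+\eps\phi)Q_i$ and $\bigotimes_iQ_i$. Its likelihood ratio is a conditional expectation of
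\[
\tfrac12\prod_i(1+\eps\phi(X_i))+\tfrac12\prod_i(1-\eps\phi(X_i)).
\]
Put $e_i=\int\phi^2dQ_i\le1$. Since $\int\phi\,dQ_i=0$, Jensen's inequality gives
\[
1+\chi^2\le\tfrac12\prod_i(1+\eps^2e_i)+\tfrac12\prod_i(1-\eps^2e_i)
\le\sum_{l\ge0}\binom j{2l}\eps^{4l}\le\exp\Big(\binom j2\eps^4\Big).
\]
The two laws of the statistic therefore satisfy
\begin{equation}\label{swap}
H^2\le\binom j2\eps^4 .
\end{equation}

\medskip\noindent\emph{Step 2: equal radii.}
Let $U_i$ be the image of $X_i$ in $\T'$. Under both densities, the $U_i$ are independent and uniform. Link two indices when their $U_i$ are within distance $r$, and call the components of this graph \emph{clusters}. Every edge of $A$ lies inside a cluster. Given $U=(U_i)$, the restrictions of $A$ to the clusters are independent, and (\ref{swap}) applies to each. If $\mathcal C_1$ is the cluster of index $1$, it follows that
\[
\TV(P_{f_\eps,r},P_{1,r})^2\le\tfrac12\eps^4n(\E|\mathcal C_1|-1).
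\]

We claim that $\E|\mathcal C_1|-1\le C\lambda$. A link has probability $2p$, so for $\lambda\le1/4$ counting paths gives the bound $\sum_{j\ge1}(2\lambda)^j\le4\lambda$. Otherwise fix $\lambda_2\in(2\lambda_1,\lambda_c)$. Except with probability $e^{-cn}$, the points $U_2,\dots,U_n$ can be included in a Poisson process on $\T'$ with mean degree $\lambda_2$. In $\mathbb R^m$, the size of the subcritical cluster of an added point has an exponential tail. This is in \cite[Section 10.1]{P03} for $m\ge2$, and follows from independence of the gaps for $m=1$. The explorations on $\T'$ and on $\mathbb R^m$ agree until the cluster has $1/(8r)\ge cn^{1/m}$ points. Hence $\PP(|\mathcal C_1|\ge j)\le C\exp(-c\min\{j,n^{1/m}\})$, and summing over $j\le n$ proves the claim.

Thus $\TV(P_{f_\eps,r},P_{1,r})\le C\eps^2\sqrt{n\lambda}$. Since $n^3p^2=n\lambda^2$, this proves the proposition with $r'=r$ unless
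\begin{equation}\label{rest}
\lambda\le\lambda_0:=\frac1{4^{m+1}e}\qquad\text{and}\qquad n\lambda\ge\eps^{-2}.
\end{equation}
Assume (\ref{rest}) from now on.

\medskip\noindent\emph{Step 3: matching the edge probabilities.}
Define $r'$ by
\[
(2r')^m=P_{f_\eps,r}(A_{12}=1)=p\Big(1+\eps^2\frac{\sin2\pi r}{4\pi r}\Big).
\]
Then $\varrho=r'/r\in[1,1+\eps^2]$. Call $(1,r')$ model 0 and $(f_\eps,r)$ model 1.

To hide the change of radius, we blur the positions before conditioning. Let $\zeta_i$ be independent of each other and of the $X_i$, with density $\psi^2$, where $\psi\ge0$ is a fixed Lipschitz function on $\mathbb R^m$ supported in $[-1,1]^m$. Redefine $U_i$ as the image of $X_i+r\zeta_i$ in $\T'$. In model 0, given $U$,
\[
X_i=\tilde U_i+b_iu-r\zeta_i ,
\]
where $\tilde U_i$ is any chosen preimage of $U_i$, the $b_i\in\{0,1\}$ are fair bits, the $\zeta_i$ retain their law, and all these variables are independent. This conditional law $Q_i$ is invariant under translation by $u$. Consequently $U$ has the same uniform law in model 1, and the conditional laws there are $(1+\eps\phi)Q_i$.

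Now link indices whose $U_i$ are within distance $4r$, and define clusters accordingly. In both models every edge of $A$ lies inside a cluster. A link has probability $p_*=2\cdot4^mp$, and $enp_*\le1/2$. Counting spanning trees bounds the expected number of clusters of size $j$ by
\begin{equation}\label{trees}
\binom njj^{j-2}p_*^{j-1}\le en(enp_*)^{j-1}.
\end{equation}
Since $r\le n^{-1/m}$, a cluster with more than $1/(100r)$ points exists with probability at most $C/n\le C\eps$.

\medskip\noindent\emph{Step 4: clusters of size at least three.}
Consider a cluster of size $j\le1/(100r)$. Choose its preimages as $\tilde U_i=x_0+ry_i$ with $\|y_i\|_\infty\le4j$. At radius $r$, two of its nodes are adjacent exactly when their bits agree and their vectors $y_i-\zeta_i$ are within distance one. At radius $r'$, the same rule applies to the vectors $(y_i-\zeta_i)/\varrho$. Under $Q_i$, the Hellinger distance between these two vectors is
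\[
\big\|\psi(y_i-\cdot)-\varrho^{m/2}\psi(y_i-\varrho\,\cdot)\big\|_2\le C(\varrho-1)(1+\|y_i\|_\infty)\le C\eps^2j,
\]
because $\psi$ is Lipschitz with bounded support. Change the density using (\ref{swap}), and then the radius using this bound. The conditional laws of the graph on the cluster in the two models satisfy
\begin{equation}\label{cluster}
H^2\le C\eps^4j^3 .
\end{equation}
By (\ref{trees}), the expected sum of $j^3$ over clusters with $j\ge3$ is at most $Cn\lambda^2$. For the graphs on all these clusters together, the expected conditional total variation distance is therefore at most $C(\eps+\eps^2\sqrt n\,\lambda)$.

\medskip\noindent\emph{Step 5: clusters of size two.}
Let $\mathcal E$ be the set of clusters of size two, and let $S$ be the number of them that are edges of $A$. Let $\pi^a_{ij}$ be the conditional probability of the edge $ij$ given $U$ in model $a$. It depends only on $(U_i,U_j)$ and vanishes for unlinked pairs. Moreover
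\[
\pi^0_{ij}\le\tfrac12,\qquad|\pi^1_{ij}-\pi^0_{ij}|\le C\eps^2,\qquad\E\pi^0_{ij}=\E\pi^1_{ij}\ge p .
\]
These follow, in order, from the need for equal bits, from (\ref{cluster}) applied to a linked pair, and from the choice of $r'$. Given $U$, the variable $S$ is a sum of independent Bernoulli variables. Denote its conditional mean and variance in model $a$ by $m_a$ and $v_a$.

Let $g_{ij}$ be a bounded symmetric function of $(U_i,U_j)$ that vanishes for unlinked pairs. Given a pair, some other point is linked to it with probability at most $2np_*\le1/2$. Hence
\[
\Big|\E\sum_{\mathcal E}g_{ij}-\binom n2\E g_{12}\Big|\le2np_*\binom n2\E|g_{12}| .
\]
Deleting a point destroys at most one member of $\mathcal E$ and creates at most $2^m$, and it changes nothing if the point has no links. So resampling one $U_i$ changes the sum by at most $C\|g\|_\infty$, and changes it with probability at most $2np_*$. The Efron--Stein inequality gives
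\[
\Var\sum_{\mathcal E}g_{ij}\le Cn\lambda\|g\|_\infty^2 .
\]
Apply these bounds to $g=\pi^0$ and $g=\pi^1-\pi^0$. Using also $v_0\ge m_0/2$ and $|v_1-v_0|\le\sum_{\mathcal E}|\pi^1_{ij}-\pi^0_{ij}|$, we obtain
\[
\PP(v_0<cn\lambda)\le\frac C{n\lambda},\qquad
\E|m_1-m_0|\le C\eps^2(\sqrt{n\lambda}+n\lambda^2),\qquad
\E|v_1-v_0|\le C\eps^2n\lambda .
\]

A sum of independent Bernoulli variables with variance $v$ is within $C/\sqrt v$, in total variation, of the normal law with the same mean and variance rounded to the nearest integer \cite[Theorem 7.1]{CGS11}. Comparing the two normal laws, we find that the conditional laws of $S$ are at distance at most
\[
C\left(\frac{1+|m_1-m_0|}{\sqrt{v_0}}+\frac{|v_1-v_0|}{v_0}\right).
\]
(This is trivial when $|v_1-v_0|>v_0/2$.) Their expected distance is thus at most $C((n\lambda)^{-1/2}+\eps^2+\eps^2\sqrt n\,\lambda^{3/2})$. By (\ref{rest}), this is at most $C(\eps+\eps^2\sqrt n\,\lambda)$.

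Given $U$, the variable $S$ is independent of the graphs on the larger clusters. Together they determine the isomorphism class of $A$. In both models, $A$ is uniform on its isomorphism class by exchangeability. Adding the bounds of Steps 4 and 5 proves the proposition. \qed

\subsection{Proof of Proposition \ref{yuan}}

Let the $X_i$ be uniform. Independently for each $i$, put $X_i'=X_i$ with probability $1-\eps$, and otherwise draw $X_i'$ afresh from the density $1+\phi$. Then the $X_i'$ are independent with density $f_\eps$.

Fix one of the four connected graphs counted in $T_n^*$, and let $v$ be its number of vertices. Let $N,N'$ be its counts in the two samples. They are sums of indicators $J_\iota,J'_\iota$ over ordered $v$-tuples $\iota$. By translation invariance, $t:=\E J_\iota\asymp p^{v-1}$ is unchanged by conditioning on one position. Put $g_\iota=J'_\iota-J_\iota$. We use three estimates.

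First, the terms linear in $\eps$ vanish in $\E J_\iota'=\E[J_\iota\prod_{i\in\iota}(1+\eps\phi(X_i))]$. So $|\E g_\iota|\le C\eps^2t$.

Second, $|\E[g_\iota\mid X_i,X_i']|\le C\eps t$, because $|f_\eps-1|\le\eps$. Tuples sharing exactly one index therefore have covariance at most $C\eps^2t^2$ in absolute value.

Third, suppose two tuples share $l\ge1$ indices. Given which points were redrawn, the product of an indicator from each tuple has expectation at most $Cp^{2v-l-1}$. To see this, integrate the unshared points of the second tuple along a forest rooted at the shared ones, and then integrate the first tuple along a spanning tree. Since $g_\iota\ne0$ requires a redrawn point, $\E|g_\iota g_{\iota'}|\le C\eps p^{2v-l-1}$.

Use the third estimate for $l\ge2$, and note that $\lambda\to\infty$ and $\eps\to0$. Summing over pairs of tuples gives
\[
\frac{\E(N'-N)^2}{(\E N)^2}\le C\Big(\eps^4+\frac{\eps^2}n+\frac\eps{n^2p}\Big)=o\Big(\frac1{n^2p}\Big).
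\]
The bound on products of indicators also gives $\Var N\le C(\E N)^2/n$. Hence passing from $(X_i)$ to $(X_i')$ changes $N_3N_1-N_2^2$ by $o_P(n^5p^{7/2})$. In both samples, $N_1\sqrt{N_\circ}$ is $1+o_P(1)$ times the same deterministic quantity of order $n^5p^{7/2}$. So $T_n^*$ changes by $o_P(1)$, and the null limit in \cite[Theorem 3.2]{Y25} gives the result. \qed

\end{document}
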